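# Particle Filtering for Optimization Without Tracking the Filter: The Small-Noise Regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Fu, and Marcus recast global optimization as a filtering problem and justified the resulting algorithm by the convergence of particle filters. That argument can call for exponentially many particles. We show that the algorithm can succeed for a different reason. Suppose that $N$ particles start at a common point, receive small Gaussian perturbations, and are resampled with replacement using weights whose logarithm is Lipschitz. Then each particle is close in total variation to a Langevin algorithm whose drift is $N-1$ times the gradient of the log-weight. The finite-horizon error bound is independent of the dimension and needs neither smoothness nor concavity. For Lipschitz concave objectives on $\mathbb R^n$, with suitably tuned noise and exponential weights, any fixed $N\ge2$ finds an $\epsilon$-optimal solution with probability at least $3/4$ in $\tilde O(n/\epsilon^2)$ evaluations. In one such model, two particles optimize, while tracking the filter requires $e^{\Omega(n/\epsilon)}$ particles. Hard elite thresholds are not covered.

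## I. Introduction

Many randomized optimization algorithms maintain a population of candidate solutions, perturb it, and reproduce its better members. Zhou, Fu, and Marcus [18] placed such algorithms in a filtering framework. The optimum is the hidden state of a random walk, and function values are observations. Their particle filter framework for optimization (PFO) is justified in two steps: the filtering distribution concentrates on the optimum, and the particles approximate that distribution as their number grows. This leaves open whether a population of practical size can work, since particle filters collapse in high dimension unless the population is enormous [4].

Our main idea is to analyze a finite population through its genealogy, without comparing it with the filter. When the perturbations are small, two particles have a common ancestor about $N$ iterations back. Selection acts on the variation accumulated since then and moves the population along the gradient. Only differences of Lipschitz functions between relatives enter this calculation, and Gaussian concentration bounds those differences independently of the dimension.

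We obtain four results for PFO with a common starting point, Gaussian perturbations, sampling with replacement, and Lipschitz log-weights.

1. For small noise, each particle is close in total variation to a Langevin algorithm, with a dimension-free bound (Theorem 1).
2. For a fixed weight function, the algorithm approximately samples the *noise-free* filtering distribution after $2N-2$ observations, provided this distribution satisfies a Poincaré inequality. The objective may be multimodal (Theorem 2).
3. For nonsmooth concave objectives and tuned exponential weights, any fixed $N\ge2$ needs $\tilde O(n/\epsilon^2)$ evaluations (Theorem 3). Up to logarithms, this is the rate of the gradient-estimation methods in [8, 16].
4. In the same model, tracking the filter can require exponentially many particles (Theorem 4).

Earlier analyses of filtering-based optimizers mainly concern the exact recursion or its large-sample approximation [1, 10, 11]. The polynomial bounds for sequential Monte Carlo samplers [5] and simulated annealing [12] use kernels that preserve a target distribution, which the perturbations in PFO do not. We know of no earlier bound polynomial in the dimension for PFO on nonsmooth concave objectives.

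The closest work is in population genetics. Lande [14] derived a diffusion approximation in which population size acts as an inverse temperature. Sella and Hirsh [15] obtained the exponent $2(N-1)$ for rare mutations, and Champagnat and Lambert [7] proved a diffusion limit for rare, small mutations in fixed dimension. A related correspondence for neuroevolution appears in [17]. The form of our limit is therefore known. What is new is its nonasymptotic, dimension-free validity when every particle is perturbed at every step and the objective is only Lipschitz, together with the complexity bounds. We also use the classical genealogy of a neutral population [13] and a heat-kernel argument familiar from Euler schemes with bounded drift [3].

## II. Particle Filtering as a Langevin Algorithm

Consider maximizing $H:\mathbb R^n\to\mathbb R$. When a maximizer $x^*$ exists, write $H^*=H(x^*)$. The model of [18] is
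$$X_k=X_{k-1}+U_k,\qquad Y_k=H(X_k)-V_k,$$
where $V_k$ has density $\varphi$. We take $X_0=x_0$ and $U_k\sim\mathcal N(0,\sigma^2I)$. Given observations $y_k$, define the log-weights
$$g_k(x)=\log\varphi(H(x)-y_k).$$
Let $P_t$ denote convolution with $\mathcal N(0,tI)$, and put $P=P_{\sigma^2}$. The filtering distributions satisfy $b_0=\delta_{x_0}$ and $b_k\propto e^{g_k}\,(b_{k-1}P)$.

*Algorithm 1:* PFO with $N\ge2$ particles

- *Step 1: Initialization.* Set $\tilde X_0^i=x_0$ for all $i$, and $k=1$.
- *Step 2: Perturbation.* Set $X_k^i=\tilde X_{k-1}^i+U_k^i$, with independent $U_k^i\sim\mathcal N(0,\sigma^2I)$.
- *Step 3: Weighting.* Compute normalized weights $w_k^i\propto e^{g_k(X_k^i)}$.
- *Step 4: Resampling.* Draw i.i.d. labels $A_k^1,\dots,A_k^N$ from $w_k$ and set $\tilde X_k^i=X_k^{A_k^i}$. Increase $k$ and return to Step 2.

*Assumption 1:* The functions $g_1,g_2,\dots$ are deterministic and $\lambda$-Lipschitz.

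This holds for a fixed observation sequence if $H$ is Lipschitz and $\log\varphi$ is Lipschitz on the ranges of the functions $H-y_k$. The main example is exponential weighting, $\varphi(u)\propto e^{\beta u}$ on those ranges. Then $y_k$ cancels and we may take $g_k=\beta H$. Weights that vanish below a threshold are excluded.

We compare Algorithm 1 with the Langevin recursion (see, e.g., [9])
$$\xi_0=x_0,\qquad \xi_{k+1}=\xi_k+\sigma^2\gamma_k(\xi_k)+U_{k+1},\qquad \gamma_k=(N-1)\nabla g_k. \tag{1}$$
Here $\gamma_0=0$, and gradients are set to zero where they do not exist. Let $\mu_k$ and $\nu_k$ be the laws of $X_k^1$ and $\xi_k$. Write $\|\mu-\nu\|=\sup_{|f|\le1}|\mu f-\nu f|$ and
$$s=\sqrt N\sigma\lambda,\qquad a=N\sigma\lambda,\qquad \kappa=N^{3/2}\sigma\lambda,\qquad \ell=\log(2/s).$$
The letter $C$ denotes absolute constants.

We use two standard inequalities [6] for $V\sim\mathcal N(x,tI)$:
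$$\operatorname{Var}f(V)\le t\,\mathbb E|\nabla f(V)|^2,\qquad \mathbb E e^{\theta(f(V)-\mathbb Ef(V))}\le e^{\theta^2t\operatorname{Lip}(f)^2/2}. \tag{2}$$
Also, for $|f|\le1$,
$$|\nabla P_tf|\le t^{-1/2},\qquad \|\nabla^2P_tf\|_F\le\sqrt2/t, \tag{3}$$
where $\|\cdot\|_F$ is the Frobenius norm. To see this, write the derivatives as $t^{-1/2}\mathbb E[f(x+\sqrt tZ)Z]$ and $t^{-1}\mathbb E[f(x+\sqrt tZ)(ZZ^\top-I)]$ with $Z$ standard normal. Then apply Cauchy–Schwarz, using $\operatorname{Var}(Z^\top BZ)=2\|B\|_F^2$ for symmetric $B$.

The parent of particle $(k+1,i)$ is $(k,A_k^i)$, and each particle counts as its own ancestor. For particles $u,v$ of generation $k$, let $d(u,v)$ be the number of ancestors of $u$ that are not ancestors of $v$. Thus $d=1$ for siblings, and $d=k$ if there is no common ancestor.

Fix $0<\delta\le1/(4N)$ and let $\Delta_k=\max_{i,j}|g_k(X_k^i)-g_k(X_k^j)|$. The *modified system* runs Algorithm 1 but uses uniform weights whenever $\Delta_k>\delta$. The two systems can be coupled to agree until this first happens. The modified weights always satisfy
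$$e^{-\delta}\le Nw_k^i\le e^\delta. \tag{4}$$
Let $\bar\mu_k$ be the law of $X_k^1$ in the modified system, with $\bar\mu_0=\delta_{x_0}$. Let $J$ be geometric on $\{1,2,\dots\}$ with mean $N$. For $1\le j\le k$, define
$$p_{k,j}=\mathbb P(\min(J,k)=j),\qquad Q_{k,j}=\int\bar\mu_{k-j}(dx)\,P^j(x,\cdot)\otimes P^j(x,\cdot).$$
For $0\le t<1/N$ we have $\mathbb Ee^{tJ}=(Ne^{-t}-N+1)^{-1}\le(1-Nt)^{-1}$. Hence
$$\mathbb Ee^{2\delta J+J/(4N)}\le4,\qquad \mathbb E[J^re^{2\delta J}]\le CN^r\quad(0\le r\le2). \tag{5}$$

*Lemma 1:* Under Assumption 1, let $u\ne v$ belong to generation $k$ of the modified system.

(i) The law of $(X_u,X_v)$ restricted to $\{d(u,v)=j\}$ lies between $e^{-2\delta j}p_{k,j}Q_{k,j}$ and $e^{2\delta j}p_{k,j}Q_{k,j}$.

(ii) $\|\bar\mu_k-\bar\mu_{k-j}P^j\|\le2\delta j$.

(iii) $\mathbb Ee^{|g_k(X_u)-g_k(X_v)|/(2s)}\le8$. Moreover, for $M>0$,
$$\mathbb P(\Delta_k>\delta)\le4N^2e^{-\delta/(2s)},\qquad \mathbb P(d(u,v)>M)\le4e^{-M/(4N)}.$$

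*Proof:* Part (i) is immediate for $k=1$. For $k\ge2$, condition on the past. By (4), each ordered pair of parents has probability between $e^{-2\delta}/N^2$ and $e^{2\delta}/N^2$. By exchangeability, the $N$ equal pairs give the claim for $j=1$. For $j\ge2$, sum over the $N(N-1)$ distinct pairs and use induction, with
$$p_{k,j}=(1-1/N)p_{k-1,j-1},\qquad Q_{k,j}=Q_{k-1,j-1}(P\otimes P).$$
The same argument for one particle gives $\bar\mu_k\ge e^{-\delta j}\bar\mu_{k-j}P^j$, which implies (ii).

Under $Q_{k,j}$ the two points are conditionally i.i.d. Gaussian. By (2), the expectation of $e^{\pm(g_k(x)-g_k(x'))/(2s)}$ is at most $e^{j/(4N)}$. Part (iii) follows from (i), (5), Markov's inequality, and a union bound. ∎

The next lemma identifies the mean effect of selection.

*Lemma 2:* Under Assumption 1, let $\kappa\le1$ and $\delta=12s\ell\le1/(4N)$. Let $h\in C^2$ satisfy $|\nabla h|\le B_1$ and $\|\nabla^2h\|_F\le B_2$. In the modified system, for $k\ge1$,
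$$\Big|\mathbb E\sum_iw_k^ih(X_k^i)-\bar\mu_kh-\sigma^2\bar\mu_k(\gamma_k\cdot\nabla h)\Big|\le C\sigma a\big[(\kappa\ell^2+e^{-k/N})B_1+\sqrt N\sigma B_2\big].$$

*Proof:* Write $g=g_k$. Let $g^i,h^i$ be the values at $X_k^i$, with averages $\bar g,\bar h$. Since $Ns\le1$, Lemma 1(iii) gives
$$\mathbb P(\Delta_k>\delta)\le s^4. \tag{6}$$
Define $r^i$ by $Nw_k^i-1=g^i-\bar g+r^i$. If $\Delta_k\le\delta$, Taylor expansion gives $|r^i|\le C\delta^2$. Otherwise $|r^i|=|g^i-\bar g|$, whose $L^4$ norm is at most $Cs$. By (6) and Hölder's inequality, $\|r^i\|_{L^2}\le Cs^2\ell^2$. Lemma 1(i), (2), and (5) give $\|h^i-\bar h\|_{L^2}\le C\sqrt N\sigma B_1$.

Now
$$\sum_iw_k^ih^i-\bar h=\frac1{2N^2}\sum_{i,j}(g^i-g^j)(h^i-h^j)+\frac1N\sum_ir^i(h^i-\bar h).$$
The mean of the last term has absolute value at most $C\sigma a\,s\ell^2B_1$, which is within the claimed error. The first term has mean
$$\frac{N-1}{2N}\mathbb E\Phi(X_k^1,X_k^2),\qquad \Phi(x,x')=(g(x)-g(x'))(h(x)-h(x')).$$
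By (2), $Q_{k,j}|\Phi|\le2j\sigma^2\lambda B_1$. Lemma 1(i) and (5) therefore give
$$\Big|\mathbb E\Phi-\sum_jp_{k,j}Q_{k,j}\Phi\Big|\le\sum_jp_{k,j}(e^{2\delta j}-1)Q_{k,j}|\Phi|\le C\delta N^2\sigma^2\lambda B_1. \tag{7}$$

To evaluate $Q_{k,j}\Phi$, let $V\sim\mathcal N(x,tI)$ and $m=\mathbb E\nabla h(V)$. Gaussian integration by parts gives
$$\operatorname{Cov}(g(V),m\cdot V)=t\,m\cdot\mathbb E\nabla g(V).$$
Applying (2) to each component of $\nabla h$ gives $\mathbb E|\nabla h(V)-m|^2\le tB_2^2$. Applying it again gives $\operatorname{Var}(h(V)-m\cdot V)\le t^2B_2^2$. Consequently,
$$\big|\operatorname{Cov}(g(V),h(V))-t\,\mathbb E(\nabla g\cdot\nabla h)(V)\big|\le2t^{3/2}\lambda B_2.$$
Taking $t=j\sigma^2$ and using Lemma 1(ii), we obtain
$$\big|\tfrac12Q_{k,j}\Phi-j\sigma^2\bar\mu_k(\nabla g\cdot\nabla h)\big|\le2j^{3/2}\sigma^3\lambda B_2+2\delta j^2\sigma^2\lambda B_1.$$
Sum against $p_{k,j}$. The lemma follows from (5), (7), $N\delta=12\kappa\ell$, and
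$$\sum_jjp_{k,j}=N\big(1-(1-1/N)^k\big).\qquad ∎$$

We next show that such errors accumulate only linearly. For a sequence of probability measures $\rho_k$, define the *defects*
$$e(i,j)=\sup_{|f|\le1}\big|\rho_{i+1}P^{j-1}f-\rho_iP^jf-\sigma^2\rho_i(\gamma_i\cdot\nabla P^jf)\big|.$$

*Lemma 3:* Under Assumption 1, let $a\le1/4$, $M=\lfloor1/(16a^2)\rfloor$, and $\rho_0=\delta_{x_0}$. If $\sum_{j=1}^{\min(k,M)}e(k-j,j)\le E$ for all $k$, then
$$\|\rho_k-\nu_k\|\le C(E+a)(1+ka^2).$$

*Proof:* Note that $\sum_{j\le M}a/\sqrt j\le1/2$. Fix $k_0$, and let $\nu'_k$ be the law of (1) started at time $k_0$ from $\rho_{k_0}$. By Taylor's theorem and (3), its defects are at most $a^2/j$.

For $k_0<k\le k_0+M$, telescope the expression defining $e(i,k-i)$ over $k_0\le i<k$. Do this for both sequences and subtract. Since $|\sigma^2\gamma_i\cdot\nabla P^jf|\le a/\sqrt j$,
$$\|\rho_k-\nu'_k\|\le E+a+\sum_{j=1}^{k-k_0}\frac a{\sqrt j}\|\rho_{k-j}-\nu'_{k-j}\|.$$
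The largest distance in this block is thus at most $2(E+a)$. Markov kernels do not increase $\|\cdot\|$, so the errors of the $\lceil k/M\rceil$ blocks add. ∎

*Theorem 1:* Under Assumption 1, if $\kappa\le1$, then for every dimension $n$ and every $k\ge1$,
$$\|\mu_k-\nu_k\|\le C\kappa\ell^2(1+ka^2).$$

*Proof:* We may assume $12\kappa\ell\le1/4$, since otherwise the bound is trivial. Take $\delta=12s\ell$ and $\rho_k=\bar\mu_k$. Then $e(0,j)=0$. Lemma 2 with $h=P^jf$, together with (3), gives
$$e(i,j)\le C\Big[\frac{a(\kappa\ell^2+e^{-i/N})}{\sqrt j}+\frac\kappa j\Big].$$
Splitting the sum at $j=N$ shows that $\sum_{j\le k}e^{-(k-j)/N}/\sqrt j\le C\sqrt N$. Also $\sum_{j\le M}1/j\le C\ell$. Lemma 3 therefore applies with $E=C\kappa\ell^2$. Finally, the coupling and (6) give $\|\mu_k-\bar\mu_k\|\le2ks^4\le2\kappa ka^2$. ∎

*Remark 1:* In the diffusion time $t=k\sigma^2$, the last factor is $1+N^2\lambda^2t$. A given accuracy up to time $t$ therefore needs only polynomially small noise. The algorithm never evaluates a gradient, and no continuity of $\nabla g_k$ is used.

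## III. Multimodal Objectives

Suppose that $g_k=g$ for all $k\ge1$. Without system noise and with a flat prior, the filtering density after $m$ observations is proportional to $e^{mg}$. We show that Algorithm 1 approaches the member of this sequence with $m=2N-2$.

*Theorem 2:* Let $g$ be $\lambda$-Lipschitz and $\kappa\le1$. Suppose that $q\propto e^{(2N-2)g}$ is a probability density satisfying the Poincaré inequality $\operatorname{Var}_qf\le C_P\int|\nabla f|^2q$. Then, for $k\ge1$,
$$\|\mu_k-q\|\le C\big[\kappa\ell^2+(\sqrt n\,a^2)^{1/3}\big](1+ka^2)+\frac{3e^{-(k-1)\sigma^2/(2C_P)}}{\sqrt{\sigma^nq(x_0)}}.$$

*Proof:* We may assume $a\le1/4$. Put $\gamma=(N-1)\nabla g$, and let $\rho(t)$ be the law of the diffusion
$$d\Xi_t=\gamma(\Xi_t)dt+dB_t,\qquad \Xi_0=x_0.$$
Pinsker's inequality, applied with Girsanov's theorem and with the relative entropy of two Gaussians respectively, gives
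$$\|\rho(t+v)-\rho(t)P_v\|\le N\lambda\sqrt v,\qquad \|\delta_xP_{t+v}-\delta_xP_t\|\le\sqrt n\,v/t. \tag{8}$$

We apply Lemma 3 to $\rho_i=\rho(i\sigma^2)$. By Itô's formula,
$$\rho_{i+1}P^{j-1}f-\rho_iP^jf=\int_0^{\sigma^2}\rho(i\sigma^2+v)\big(\gamma\cdot\nabla P_{j\sigma^2-v}f\big)\,dv.$$
In particular, every defect is at most $Ca/\sqrt j$.

Set $m=\lceil4(\sqrt n/a)^{2/3}\rceil$ and $\omega=a\sqrt m+\sqrt n/m$, so that $\omega\le C(\sqrt n\,a^2)^{1/3}$. Let $0\le v\le\sigma^2$. For $i\ge m$, applying (8) from time $(i-m)\sigma^2$ gives
$$\|\rho(i\sigma^2+v)-\rho_i\|\le C\omega.$$
For $j\ge m$ and $t=j\sigma^2/2$, (3) and (8) give
$$|\nabla P_{j\sigma^2-v}f-\nabla P^jf|=|\nabla P_t(P_{t-v}f-P_tf)|\le\frac{C\omega}{\sigma\sqrt j}.$$
Thus $e(i,j)\le C\omega a/\sqrt j$ when $i,j\ge m$. Each sum in Lemma 3 has at most $2m$ other terms, and these total at most $Ca\sqrt m$. Hence $\|\rho_k-\nu_k\|\le C\omega(1+ka^2)$.

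The diffusion is reversible for $q$, with Dirichlet form $\frac12\int|\nabla f|^2q$. The Poincaré inequality therefore contracts the $\chi^2$ divergence from $q$ by the factor $e^{-t/C_P}$ in time $t$ [2]. By (8), $\rho_1$ is within $a$ of the density $p$ of $\mathcal N(x_0,\sigma^2I)$. Since
$$q(x_0+\sigma z)\ge q(x_0)e^{-2a|z|}\ge q(x_0)e^{-2a^2-|z|^2/2},$$
we have $\int p^2/q\le e^2/(\sigma^nq(x_0))$. The norm $\|\cdot\|$ is at most the square root of the $\chi^2$ divergence. Combining these estimates with Theorem 1 proves the result. ∎

*Remark 2:* The second term in Theorem 2 requires a time $k\sigma^2$ that is only logarithmic in $1/\sigma$. Accuracy $\eta$ is therefore attained with $k$ polynomial in $n$, $N$, $1+\lambda$, $C_P$, $1/\eta$, and $\log_+(1/q(x_0))$. The constant $C_P$ can be exponentially large in general. If $g$ is a sum of identical one-dimensional terms in some unknown orthonormal basis, then $C_P$ is independent of $n$ by tensorization, even with $2^n$ local maxima.

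*Remark 3:* Let $g=\beta H$, where $H$ is $L$-Lipschitz and $I_0=\int e^{\beta(H-H^*)}<\infty$. Put $\theta=2(N-1)\beta$. Since $\int e^{\theta(H-H^*)}\ge(\theta L)^{-n}$ and $\theta-\beta\ge\theta/2$,
$$q(H\le H^*-\epsilon)\le I_0(\theta L)^ne^{-\theta\epsilon/2}.$$
Up to logarithms, $N$ of order $(n+\log_+I_0)/(\beta\epsilon)$ thus concentrates $q$ on globally $\epsilon$-optimal points. The linear dependence on $n$ cannot be improved for $q$: when $H=-L|x|$, its mean optimality gap is exactly $n/\theta$.

## IV. Concave Objectives: Optimization Without Tracking

For concave objectives, an exact integration by parts along the genealogy gives a sharper result. It expresses the motion of the population as a combination of gradients. The task is to show that the coefficients are essentially positive.

*Theorem 3:* There are absolute constants $C_1,C_2,c_1>0$ with the following property. Let $H$ be concave and $L$-Lipschitz, with a maximizer satisfying $|x_0-x^*|\le R$. Let $g_k=\beta H$, $0<\epsilon\le LR$, and $N\beta\epsilon\ge C_1n$. Set
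$$\Lambda=C_2\log(N^2\beta LR),\qquad \sigma=\frac{c_1}{\beta LN^{7/2}\Lambda^3},\qquad T=\Big\lceil\frac{R^2}{n\sigma^2}\Big\rceil.$$
With probability at least $3/4$, Algorithm 1 evaluates a point with $H\ge H^*-\epsilon$ in its first $T$ iterations. In particular, the choice $\beta=C_1n/(N\epsilon)$ gives
$$T=O\big(N^5\Lambda^6\,nL^2R^2/\epsilon^2\big).$$

*Proof:* Write $g=\beta H$ and $\lambda=\beta L$. Take $C_1=25000$ and $c_1=1/1600$. The constant $C_2$ is chosen below, large enough that $\Lambda\ge1$.

*(i) An exact inequality.* Choose a particle of generation $T$ uniformly at random. Let $\mathcal L$ be its set of ancestors, and let $I_k$ be the member of $\mathcal L$ in generation $k$. Write $e\preceq u$ if $e$ is an ancestor of $u$, so that $X_u=x_0+\sum_{e\preceq u}U_e$. Below, $u$ ranges over generations $1,\dots,T-1$, and $O_u$ is its number of children.

The joint density of the perturbations and parent labels is the Gaussian density times $\Psi=\prod_uw_u^{O_u}$. For fixed labels, $\Psi$ is bounded and Lipschitz in the perturbations, and almost everywhere
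$$\nabla_{U_e}\log\Psi=\sum_{u\succeq e}(O_u-Nw_u)\nabla g(X_u).$$
Integrate by parts in $U_e$, holding the labels and the final choice fixed:
$$\mathbb E\big[1_{e\in\mathcal L}\langle X_e-x^*,U_e\rangle\big]=\sigma^2\mathbb E\Big[1_{e\in\mathcal L}\Big(n-\sum_{u\succeq e}(O_u-Nw_u)\langle x^*-X_e,\nabla g(X_u)\rangle\Big)\Big].$$
The inner product on the left is at least $\frac12|X_e-x^*|^2-\frac12|X_e-U_e-x^*|^2$. Its sum along $\mathcal L$ is therefore at least $-R^2/2$.

For $u,v$ in generation $k$, put
$$S_u(v)=\sum_{e\preceq u,\ e\not\preceq v}\langle x^*-X_e,\nabla g(X_u)\rangle,\qquad \Theta_u=-\mathbb E[(O_u-Nw_u)S_u(I_k)].$$
Let $\mathcal F_k$ be the history before the labels $A_k$ are drawn. The sum over *all* $e\preceq u$ is $\mathcal F_k$-measurable, and $\mathbb E[O_u-Nw_u\mid\mathcal F_k]=0$. Summing the identity over $e$ thus yields
$$\sum_u\Theta_u\le nT+\frac{R^2}{2\sigma^2}\le\frac32nT. \tag{9}$$

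*(ii) A good event.* Set
$$\delta=2s\Lambda,\qquad M=\lceil4N\Lambda\rceil,\qquad z=\sigma(\sqrt n+\sqrt{2\Lambda}),\qquad \eta=\lambda zM^2.$$
The choice of $\sigma$ ensures that
$$32N\delta M^2\le1,\qquad 2N\eta\le n. \tag{10}$$
Let $\mathcal E$ be the event that, in every generation up to $T$, we have $\Delta_k\le\delta$, all $d(u,v)\le M$, and all $|U_k^i|\le z$. The original and modified systems agree on this event. Lemma 1 and Gaussian concentration give
$$\mathbb P(\mathcal E^c)\le9TN^2e^{-\Lambda}.$$

By concavity,
$$\alpha_u:=\langle x^*-X_u,\nabla g(X_u)\rangle\ge\beta(H^*-H(X_u))\ge0$$
almost surely. On $\mathcal E$, each $X_e$ appearing in $S_u(v)$ is within $Mz$ of $X_u$. Hence
$$|S_u(v)-d(u,v)\alpha_u|\le\eta. \tag{11}$$

*(iii) The surviving child is nearly uniform.* Let $\mathcal G_k$ be generated by $\mathcal F_k$ and $A_k$. We claim that
$$\sum_i\Big|\mathbb P\big(I_{k+1}=(k+1,i)\mid\mathcal G_k\big)-\frac1N\Big|\le2\delta M+2\mathbb P(\mathcal E^c\mid\mathcal G_k). \tag{12}$$
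The probability on the left is the conditional mean of the fraction $F_i$ of generation $T$ descended from $(k+1,i)$. Couple the future with the modified system. Let $F_i'$ be the corresponding fraction in that system at generation $\min(T,k+1+M)$.

By (4), $\mathbb E[F'_i\mid\mathcal G_k]$ lies between $e^{-\delta M}/N$ and $e^{\delta M}/N$. On $\mathcal E$ we have $F_i=F_i'$, because after $M$ generations all particles descend from a single member of generation $k+1$. Both vectors sum to one, so (12) follows.

*(iv) Positivity.* Put $S_u^*=\max_v|S_u(v)|$. Since the labels are conditionally i.i.d. and $S_u(u)=0$,
$$-\mathbb E\Big[(O_u-Nw_u)\frac1N\sum_iS_u\big((k,A_k^i)\big)\,\Big|\,\mathcal F_k\Big]=w_u\sum_vw_vS_u(v).$$
We also have $|O_u-Nw_u|\le N$ and $\mathbb E[|O_u-Nw_u|\mid\mathcal F_k]\le\sqrt{Nw_u}$. As $I_k$ is the parent of $I_{k+1}$, (12) gives
$$\Theta_u\ge\mathbb E\Big[w_u\sum_vw_vS_u(v)-2\delta M\sqrt{Nw_u}\,S_u^*\Big]-2N\mathbb E[1_{\mathcal E^c}S_u^*].$$

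Let $d_u=\sum_vd(u,v)\ge N/2$. On $\mathcal E$, by (4), (10), and (11), the first term in brackets is at least $\alpha_ud_u/(2N^2)-\eta$. The term subtracted from it is at most
$$4\delta M(M\alpha_u+\eta)\le\frac{\alpha_ud_u}{4N^2}+\eta.$$
Off $\mathcal E$, each of these two terms has absolute value at most $S_u^*$. Therefore
$$\Theta_u\ge\frac{\mathbb E[1_{\mathcal E}\alpha_ud_u]}{4N^2}-2\eta-3N\mathbb E[1_{\mathcal E^c}S_u^*]. \tag{13}$$

We have $S_u^*\le T\lambda(R+\sum_e|U_e|)$, whose $L^2$ norm is at most $T\lambda(R+NT\sigma\sqrt n)$. Each of $n$, $N$, and $\lambda R$ is at most $e^{\Lambda/C_2}$, while $\lambda\sigma\le1$ and $T\le C\Lambda^6e^{9\Lambda/C_2}$. For sufficiently large $C_2$, the bound on $\mathbb P(\mathcal E^c)$ and Cauchy–Schwarz thus give
$$\mathbb P(\mathcal E^c)\le\frac18,\qquad 3N\mathbb E[1_{\mathcal E^c}S_u^*]\le\frac1{2N}.$$
Summing (13) and using (9) and (10), we obtain
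$$\frac1{4N^2}\sum_u\mathbb E[1_{\mathcal E}\alpha_ud_u]\le3nT. \tag{14}$$

*(v) Conclusion.* Let $\mathcal B$ be the event that $\mathcal E$ holds and no $\epsilon$-optimal point is evaluated. On $\mathcal B$, every $\alpha_u\ge\beta\epsilon$.

For distinct $u,v$ in a generation $k\ge N$, Lemma 1(i) gives $\mathbb P(\mathcal E,\ d(u,v)<N/32)\le1/16$. Hence
$$\mathbb E[1_{\mathcal B}d(u,v)]\ge\frac N{32}\Big(\mathbb P(\mathcal B)-\frac1{16}\Big)_+.$$
Since $T\ge2N$, at least $T/2$ such generations appear in (14). It follows that
$$\frac{N\beta\epsilon T}{512}\Big(\mathbb P(\mathcal B)-\frac1{16}\Big)\le3nT.$$
Thus $\mathbb P(\mathcal B)\le1/8$, and the failure probability is at most $\mathbb P(\mathcal B)+\mathbb P(\mathcal E^c)\le1/4$. ∎

We now show that the particles need not stay close to the filter during such a run.

*Theorem 4:* Let $H(x)=-L|x-x^*|$ with $|x_0-x^*|=R$, and let $g_k=\beta H$. Put $\lambda=\beta L$, and suppose that $\lambda R\ge2000n$ and $\lambda\sigma\le1$. If
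$$N+1\le e^{\lambda R/4096},$$
then there are a half-space $D$ and an iteration $k\le R^2/(n\sigma^2)$ such that $b_k(D)\le e^{-\lambda R/4}$, while all particles of generation $k$ lie in $D$ with probability at least $1-e^{-\lambda R/12}$.

*Proof:* Put $v=(x^*-x_0)/R$ and $D=\{x:\langle x-x_0,v\rangle\le R/2\}$. Set $m=\lceil\sqrt{R/\lambda}/\sigma\rceil$ and $K=8m$. The hypotheses give
$$350\le K\le16\sqrt{R/\lambda}/\sigma,\qquad \sigma\sqrt{nK}\le R/16.$$

Let $W_k$ be the Gaussian random walk from $x_0$, and let $Z_K=\mathbb E\exp\big(\sum_{k=1}^K\beta H(W_k)\big)$. Adding the drift $Rv/m$ to the first $m$ steps costs relative entropy $R^2/(2m\sigma^2)\le m\lambda R/2$. Under this change of measure,
$$\mathbb E|W_k-x^*|\le R1_{k<m}+R/16.$$
Jensen's inequality gives
$$\log Z_K\ge-\lambda R(m/2+m+K/16)=-K\lambda R/4.$$
The filter recursion implies $Z_K^{-1}=\prod_{k=1}^Kb_k(e^{-\beta H})$. Some $k\le K$ therefore satisfies $b_k(e^{-\beta H})\le e^{\lambda R/4}$. Since $e^{-\beta H}\ge e^{\lambda R/2}$ on $D$, we get $b_k(D)\le e^{-\lambda R/4}$.

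For the particles, put $\zeta_j=\max(0,\max_i\langle U_j^i,v\rangle)$. A particle can leave $D$ by time $K$ only if $\sum_{j\le K}\zeta_j>R/2$. These variables are independent, and $\mathbb Ee^{\theta\zeta_j}\le(N+1)e^{\theta^2\sigma^2/2}$ for $\theta>0$. Chernoff's bound shows that the probability of leaving is at most
$$(N+1)^Ke^{-R^2/(8K\sigma^2)}\le\big((N+1)e^{-\lambda R/2048}\big)^K\le e^{-\lambda R/12}.\qquad ∎$$

*Remark 4:* For this objective, take the model that Theorem 3 prescribes for $N=2$ and $\beta=C_1n/(2\epsilon)$. Two particles find an $\epsilon$-optimal point with probability at least $3/4$ in $\tilde O(nL^2R^2/\epsilon^2)$ evaluations. By Theorem 4, tracking the filter of that same model over the same run requires at least $e^{3nLR/\epsilon}-1$ particles.

## V. Conclusion

With a common starting point, small Gaussian noise, and Lipschitz log-weights, particle filtering for optimization behaves as a Langevin algorithm whose inverse temperature is set by the number of particles. The approximation is dimension-free. With tuned exponential weights, a fixed population optimizes Lipschitz concave objectives in $\tilde O(n/\epsilon^2)$ evaluations, even where tracking the filter needs exponentially many particles. Our bounds hold over finite horizons and require smaller noise for larger populations. We have not proved corresponding results for hard elite thresholds or for a noise level independent of $N$.
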